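# Cluster sets and a convergence criterion for a general iterative algorithm for coercive variational inequalities of class (S₊) in q-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Guan, Hu and Wang (Fixed Point Theory Appl. 2013:292) for a variational inequality over the common fixed points of countably many strict pseudo-contractions in a $q$-uniformly smooth Banach space. The operator of the inequality is Lipschitzian, coercive and of class $(S_+)$. It need not be accretive, and the viscosity mapping need not be a contraction. The steps are vanishing, non-summable, and small compared with the weight and damping given to each mapping. We prove that the iterates are relatively compact in norm. When errors of smaller order than the steps are allowed, the possible cluster sets are exactly the internally chain transitive sets of a semiflow on the common fixed point set. All such sequences converge strongly to a given point if and only if that point is globally asymptotically stable. Applications include nonconvex minimization in Hilbert spaces with at most countably many stationary points.

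**MSC:** 47H09; 47H10; 47J25

**Keywords:** strong convergence; variational inequality; strict pseudo-contractions; class $(S_+)$; condensing mappings; chain transitivity

## 1 Introduction

In what follows, $X$ is a real $q$-uniformly smooth Banach space, $1<q\le2$, and $C$ is a nonempty closed convex subset of $X$. The duality mapping $j_q:X\to X^*$ is determined by $\langle x,j_qx\rangle=\|x\|^q$ and $\|j_qx\|=\|x\|^{q-1}$.

A mapping $F:C\to X$ is *$\eta$-strongly accretive*, where $\eta>0$, if
$$\langle Fx-Fy,j_q(x-y)\rangle\ge\eta\|x-y\|^q,\qquad x,y\in C.$$
A mapping $T:C\to C$ is a *$\lambda$-strict pseudo-contraction* if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{1.1}$$

Let $\mathfrak F$ be the common fixed point set of a sequence $\{T_i\}$ of strict pseudo-contractions. Given $F,\phi:C\to X$ and $\gamma>0$, put $G=F-\gamma\phi$. We seek $p\in\mathfrak F$ such that
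$$\langle Gp,j_q(w-p)\rangle\ge0,\qquad w\in\mathfrak F.\tag{1.2}$$

For one nonexpansive mapping in a Hilbert space, the basic methods are the viscosity method of Moudafi [1] and the hybrid steepest descent method of Yamada [2]. Suzuki [3] admitted Meir–Keeler contractions as viscosity mappings. Song and Hu [4] treated countable families in $q$-uniformly smooth spaces.

Guan, Hu and Wang [5] considered the following scheme with $e_n=0$, where $B_n=\sum_i\mu_i^{(n)}T_i$ and $Q$ is a sunny nonexpansive retraction onto $C$:
$$\begin{cases}x_1\in C,\\ y_n=\beta_nx_n+(1-\beta_n)B_nx_n,\\ x_{n+1}=Q\big[\alpha_n(\gamma\phi(x_n)+e_n)+\gamma_n(\alpha I+(1-\alpha)B_n)x_n+((1-\gamma_n)I-\alpha_nF)y_n\big].\end{cases}\tag{1.3}$$
Their Theorem 3.1 asserts strong convergence to the solution of (1.2). Its main assumptions are that $F$ is Lipschitzian and $\eta$-strongly accretive, $\phi$ is a Meir–Keeler contraction, $\gamma<\eta$, and the parameters have bounded variation. The proof also uses weak sequential continuity of $j_q$.

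Techniques for removing bounded variation conditions are known [6, 7]. The condition $\gamma<\eta$ is more fundamental. It makes $G$ strongly accretive, so that the whole argument can be based on the distance to a unique solution.

The closest results we know without strong accretivity are finite-dimensional. Ogura and Yamada [8] treated nonstrictly convex minimization. Iiduka [9] treated nonmonotone operators under an additional assumption on the generated sequence. Mathkar and Borkar [10] and Shah and Borkar [11] compared related stochastic schemes with projected differential equations. In infinite dimensions this comparison meets an obstacle: bounded iterates may have no norm cluster point, and approximate fixed points may stay far from $\mathfrak F$.

**Question 1** Are the iterates relatively compact for a natural class of non-accretive operators $G$?

**Question 2** Which sets can occur as their cluster sets?

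**Question 3** Which condition on the pair $(\mathfrak F,G)$ should replace $\gamma<\eta$?

We answer these questions for Lipschitzian coercive operators of class $(S_+)$, allowing errors $e_n\to0$. The answers are expressed through the evolution inequality
$$u(t)\in\mathfrak F,\qquad\langle u'(t)+Gu(t),j_q(w-u(t))\rangle\ge0\quad\text{for all }w\in\mathfrak F,\tag{1.4}$$
whose equilibria are the solutions of (1.2).

The main new step is the compactness result, Lemma 3.2, which does not presuppose that (1.2) has a solution. Its proof uses asymptotic centers, as in Reich [12], and a selection of indices in the spirit of Maingé [7]. The description of limit sets by chain transitivity, and its converse for abstract pseudotrajectories, are due to Benaïm and Hirsch [13]; see also [14]. We prove the versions needed here.

## 2 Preliminaries

We say that $G$ is of *class $(S_+)$* if, for every bounded sequence $\{z_m\}\subset C$ and every $c\in C$,
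$$j_q(z_m-c)\rightharpoonup0\quad\text{and}\quad\limsup_m\langle Gz_m,j_q(z_m-c)\rangle\le0\quad\text{imply}\quad z_m\to c.$$
In a Hilbert space this is Browder's condition [15].

We call $G$ *coercive* if there are $w_0\in\mathfrak F$ and $a_0,R_0>0$ such that
$$\langle Gx,j_q(x-w_0)\rangle\ge a_0\|x-w_0\|^q\quad\text{whenever }x\in C,\ \|x-w_0\|\ge R_0.$$
This is automatic when $C$ is bounded. Our assumptions on the problem are as follows.

**(H1)** $Q$ is a nonexpansive retraction of $X$ onto $C$. Each $T_i:C\to C$ is a $\lambda_i$-strict pseudo-contraction, $\lambda=\inf_i\lambda_i>0$, and $\mathfrak F\ne\emptyset$.

**(H2)** $F,\phi:C\to X$ are Lipschitzian, and $G=F-\gamma\phi$ is coercive and of class $(S_+)$.

Let $L$ be a Lipschitz constant for both $F$ and $G$. By (1.1), each $A_i=I-T_i$ has Lipschitz constant $\Lambda=\lambda^{-1/(q-1)}$. Since every $A_i$ vanishes on $\mathfrak F$, all the series below converge. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and recall that $X$ is reflexive.

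**Lemma 2.1** ([16]) *There is $C_q>0$ such that*
$$0\le\|x+y\|^q-\|x\|^q-q\langle y,j_qx\rangle\le C_q\|y\|^q,\qquad x,y\in X.$$

**Lemma 2.2** *Let $\Psi:X\to\mathbb R$, $y\in X$ and $f\in X^*$ satisfy $\Psi(y)\le\inf\Psi+\theta$ and*
$$\Psi(y+z)\le\Psi(y)+q\langle z,f\rangle+C_q\|z\|^q,\qquad z\in X.$$
*Then $\|f\|\le(1+C_q)\theta^{1-1/q}$. In particular,*
$$\|j_qy-j_qx\|\le(1+C_q)\big(\|y\|^q-\|x\|^q-q\langle y-x,j_qx\rangle\big)^{1-1/q},\tag{2.1}$$
*and $j_q$ is Hölder continuous with exponent $q-1$.*

*Proof* We may assume $\theta>0$. We have $-q\langle z,f\rangle\le\theta+C_q\|z\|^q$, and we take the supremum over $\|z\|=\theta^{1/q}$. For (2.1), use $\Psi=\|\cdot\|^q-q\langle\cdot,j_qx\rangle$, which is minimal at $x$. The last assertion follows from (2.1) and Lemma 2.1. □

**Lemma 2.3** *The following facts hold in $X$.*

(i) ([17]) *Every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.*

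(ii) ([12]) *If a nonexpansive mapping of $X$ into itself has a nonempty fixed point set $E$, then there is a nonexpansive retraction $P:X\to E$ with $\langle x-Px,j_q(w-Px)\rangle\le0$ for $x\in X$ and $w\in E$.*

(iii) ([18]) *Let $\mathcal A\subset X\times X$ be closed, let $\mathcal A+LI$ be accretive, and let $I+t\mathcal A$ be surjective for all small $t>0$. For each $a\in D(\mathcal A)$ there is a locally Lipschitzian $u:[0,\infty)\to\overline{D(\mathcal A)}$ with $u(0)=a$ and $0\in u'+\mathcal Au$ almost everywhere.*

**Lemma 2.4** *Assume* (H1). *There is a retraction $P:X\to\mathfrak F$ as in Lemma* 2.3(ii). *Moreover, if $\{z_m\}\subset C$ is bounded and $\lim_{\mathcal U}\|A_iz_m\|=0$ for every $i$, then*
$$\psi(y)=\lim_{\mathcal U}\|z_m-y\|^q$$
*attains its minimum over $X$ at a point of $\mathfrak F$.*

*Proof* Put $A=\sum_i2^{-i}A_i$, $b=\min\{1,(q\lambda/C_q)^{1/(q-1)}\}$ and $S=I-bA$. Then $S$ maps $C$ into $C$. Lemma 2.1, (1.1) and convexity give
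$$\|Sx-Sy\|^q\le\|x-y\|^q-(q\lambda b-C_qb^q)\sum_i2^{-i}\|A_ix-A_iy\|^q.$$
Thus $S$ is nonexpansive. For $w\in\mathfrak F$ we have $\langle Ax,j_q(x-w)\rangle\ge\lambda\sum_i2^{-i}\|A_ix\|^q$. Hence $S$ and $SQ$ both have fixed point set $\mathfrak F$, and $P$ exists.

The function $\psi$ is convex, continuous and tends to infinity with $\|y\|$. Its set $K$ of minimizers is therefore nonempty, bounded, closed and convex. Since $\psi(Qy)\le\psi(y)$, the set $K\cap C$ is nonempty. It is $S$-invariant because $\lim_{\mathcal U}\|z_m-Sz_m\|=0$. Now apply Lemma 2.3(i). □

A *trajectory* is a locally Lipschitzian curve in $\mathfrak F$ satisfying (1.4) for almost every $t$.

**Lemma 2.5** *Assume* (H1) *and* (H2). *Each $a\in\mathfrak F$ is the initial point of a unique trajectory $\Phi_ta$, $t\ge0$. Any two trajectories satisfy, almost everywhere,*
$$\frac d{dt}\|u-v\|^q\le-q\langle Gu-Gv,j_q(u-v)\rangle,\qquad\|u'\|^q=-\langle Gu,j_qu'\rangle.\tag{2.2}$$
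*Consequently $\|u'\|\le\|Gu\|$ and*
$$\|\Phi_ta-\Phi_tb\|\le e^{Lt}\|a-b\|.\tag{2.3}$$
*Trajectories starting in a bounded set are uniformly bounded and uniformly Lipschitzian on $[0,\infty)$.*

*Proof* For $x\in\mathfrak F$ let
$$\mathcal Ax=Gx+\{z:\langle z,j_q(w-x)\rangle\le0\text{ for all }w\in\mathfrak F\}.$$
This operator is closed, and $\mathcal A+LI$ is accretive. If $tL<1$ and $y\in X$, the contraction $x\mapsto P(y-tGx)$ has a fixed point $x\in\mathfrak F$, and then $y\in x+t\mathcal Ax$. Lemma 2.3(iii) gives existence.

Testing the inequalities for $u$ and $v$ with $v(t)$ and $u(t)$, respectively, gives the first part of (2.2). This yields (2.3) and uniqueness. For the second part, take $w=u(t\pm s)$ in (1.4), divide by $s^{q-1}$ and let $s\downarrow0$.

Finally, (1.4) with $w=w_0$ shows that $\|u-w_0\|$ decreases whenever it exceeds $R_0$. This proves the last assertion. □

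A nonempty compact set $\Omega\subset\mathfrak F$ is *internally chain transitive* if $\Phi_t\Omega=\Omega$ for all $t\ge0$ and any $a,b\in\Omega$ are joined by an $(\varepsilon,T)$-chain for all $\varepsilon,T>0$. Such a chain consists of points $a=p_0,\dots,p_k=b$ of $\Omega$, $k\ge1$, and times $t_i\ge T$ with $\|\Phi_{t_i}p_i-p_{i+1}\|<\varepsilon$.

A point $p\in\mathfrak F$ is *globally asymptotically stable* if $\Phi_ta\to p$ for every $a\in\mathfrak F$, and $\sup_{t\ge0}\|\Phi_ta-p\|\to0$ as $a\to p$ in $\mathfrak F$.

The next lemma shows the scope of (H2). For a bounded set $D$, let $\chi(D)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $D$.

**Lemma 2.6** *Let $F,\phi$ be Lipschitzian and let $F$ be $\eta$-strongly accretive. Suppose that*

(i) *$\gamma\chi(\phi(D))<\eta\chi(D)$ for every bounded $D\subset C$ with $\chi(D)>0$;*

(ii) *$C$ is bounded, or $\limsup_{\|x\|\to\infty}\gamma\|\phi(x)\|/\|x\|<\eta$.*

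*Then* (H2) *holds.*

*Proof* Coercivity follows from
$$\langle Gx,j_q(x-w_0)\rangle\ge\big(\eta\|x-w_0\|-\|Fw_0\|-\gamma\|\phi(x)\|\big)\|x-w_0\|^{q-1}.$$
Let $z_m,c$ satisfy the premises of $(S_+)$, and put $f_m=j_q(z_m-c)$. Suppose that, after passing to a subsequence, $\|z_m-c\|\to r>0$. For $D=\{z_m\}$ we have $\chi(D)\le r$, so $\gamma\chi(\phi(D))<\eta r$. This also holds when $\chi(D)=0$, by continuity of $\phi$. Since $f_m\rightharpoonup0$,
$$\liminf_m\langle Fz_m,f_m\rangle\ge\eta r^q,\qquad\limsup_m\langle\phi(z_m),f_m\rangle\le\chi(\phi(D))r^{q-1}.$$
Hence $\liminf_m\langle Gz_m,f_m\rangle>0$, a contradiction. □

Taking $\phi=0$ shows that every Lipschitzian strongly accretive operator is coercive and of class $(S_+)$. Both properties persist after adding any Lipschitzian compact mapping of sublinear growth, however large its Lipschitz constant.

## 3 Main results

Let $\alpha,\beta_n,\gamma_n\in[0,1]$, $\mu_i^{(n)}\ge0$ and $\sum_i\mu_i^{(n)}=1$. Put
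$$h_n=\gamma_n(1-\alpha)+(1-\gamma_n)(1-\beta_n),\qquad\sigma_n=q\lambda h_n-C_qh_n^q,\qquad\tau_n=\sum_{k<n}\alpha_k.$$
We impose the following condition.

**(H3)** $\alpha_n>0$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\sigma_n\mu_i^{(n)}/\alpha_n\to+\infty$ for every $i$.

The last requirement implies $\sigma_n/\alpha_n\to+\infty$. It holds, for example, if $\liminf_n\mu_i^{(n)}>0$ for every $i$ and $h_n$ eventually stays in a compact subinterval of $(0,(q\lambda/C_q)^{1/(q-1)})$. Conditions (H1)–(H3) are assumed in all the lemmas of this section.

**Lemma 3.1** *Let $\{e_n\}$ be bounded. Then the sequence* (1.3) *is bounded. Moreover, for every bounded $\mathfrak B\subset\mathfrak F$ there are $\varepsilon_n\to0$ such that, for all large $n$ and all $w\in\mathfrak B$,*
$$\|x_{n+1}-w\|^q\le\|x_n-w\|^q-\frac{\sigma_n}2D_n-q\alpha_n\langle Gx_n-e_n,j_q(x_n-w)\rangle+\alpha_n\varepsilon_n,\tag{3.1}$$
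*where $D_n=\sum_i\mu_i^{(n)}\|A_ix_n\|^q$.*

*Proof* We have $x_{n+1}=Q(v_n-\alpha_ng_n)$, where
$$v_n=x_n-h_n(x_n-B_nx_n),\qquad g_n=Fy_n-\gamma\phi(x_n)-e_n.$$
Fix $w\in\mathfrak B$, and put $R=1+\|x_n-w\|$ and $d=\|x_n-B_nx_n\|$. Then $d^q\le D_n$ and $d\le\Lambda R$. Lemma 2.1 and (1.1) give
$$\|v_n-w\|^q\le\|x_n-w\|^q-\sigma_nD_n,$$
$$\|x_{n+1}-w\|^q\le\|v_n-w\|^q-q\alpha_n\langle g_n,j_q(v_n-w)\rangle+C_q\alpha_n^q\|g_n\|^q.$$
With constants $M$ independent of $n$ and $w$, we also have
$$\|g_n\|\le MR,\qquad\|g_n-(Gx_n-e_n)\|\le Ld,\qquad\|j_q(v_n-w)-j_q(x_n-w)\|\le Md^{q-1}.$$
Writing $s=d/R$, we obtain
$$\|x_{n+1}-w\|^q\le\|x_n-w\|^q-\sigma_nD_n-q\alpha_n\langle Gx_n-e_n,j_q(x_n-w)\rangle+M\alpha_nR^q(s+s^{q-1}+\alpha_n^{q-1}).$$
Since $D_n\ge R^qs^q$, inequality (3.1) holds for large $n$ with $\varepsilon_n$ replaced by $R^q\varepsilon_n'$, where
$$\varepsilon_n'=\max_{0\le s\le\Lambda}\Big\{M(s+s^{q-1}+\alpha_n^{q-1})-\frac{\sigma_n}{2\alpha_n}s^q\Big\}\longrightarrow0.$$

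Apply this with $\mathfrak B=\{w_0\}$. By coercivity, there are $a_1,R_1>0$ such that $\langle Gx_n-e_n,j_q(x_n-w_0)\rangle\ge a_1R^q$ whenever $R\ge R_1$. For large $n$, the distance to $w_0$ therefore does not increase when $R\ge R_1$. When $R<R_1$, the next distance is bounded by a fixed constant. Thus $\{x_n\}$ is bounded, and (3.1) follows for every $\mathfrak B$. □

Call a sequence in $C$ *admissible for $\{e_n\}$* if it satisfies both conclusions of Lemma 3.1. For such a sequence, with $\{e_n\}$ bounded, and for each bounded $\mathfrak B\subset\mathfrak F$, there is $M$ such that
$$\|x_n-w\|^q\le\|x_l-w\|^q+M(\tau_n-\tau_l)\tag{3.2}$$
for all $w\in\mathfrak B$, all large $l$ and all $n\ge l$.

**Lemma 3.2** *Let $\{e_n\}$ be relatively compact. Then every admissible sequence is relatively compact, and its cluster points belong to $\mathfrak F$.*

*Proof* For a sequence of indices $\mathbf k=(k_m)$ tending to infinity, define
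$$r(\mathbf k)=\inf_{w\in\mathfrak F}\lim_{\mathcal U}\|x_{k_m}-w\|^q,\qquad\rho=\sup_{\mathbf k}r(\mathbf k)<\infty.$$
It suffices to prove $\rho=0$. Indeed, if $r(\mathbf k)=0$, a minimizing sequence in $\mathfrak F$ is Cauchy, and its limit is a cluster point of $\{x_{k_m}\}$.

We use (3.1) and (3.2) with the fixed set
$$\mathfrak B=\{w\in\mathfrak F:\|w\|\le\sup_n\|x_n\|+(\rho+1)^{1/q}\}.$$

Step 1. We select indices at which the distance to a suitable point hardly decreases.

Fix $\delta\in(0,1)$ and choose $\mathbf n$ with $r(\mathbf n)>\rho-\delta^2$. For large $m$, let $l_m$ be the largest index with $\tau_{l_m}\le\tau_{n_m}-\delta$. Then $l_m\to\infty$ and $\tau_{n_m}-\tau_{l_m}\to\delta$. Since $r(\mathbf l)\le\rho$, there is $c_\delta\in\mathfrak B$ with
$$\lim_{\mathcal U}\|x_{l_m}-c_\delta\|^q\le\rho+\delta^2.$$
On the other hand, $\lim_{\mathcal U}\|x_{n_m}-c_\delta\|^q\ge\rho-\delta^2$.

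Choose $k_m\in[l_m,n_m)$ to maximize
$$\frac{\|x_{k+1}-c_\delta\|^q-\|x_k-c_\delta\|^q}{\alpha_k}.$$
The maximum is at least the average with weights $\alpha_k$, so its $\mathcal U$-limit is at least $-2\delta$. By (3.1),
$$\lim_{\mathcal U}\Big[\frac{\sigma_{k_m}}{2\alpha_{k_m}}D_{k_m}+q\langle Gx_{k_m}-e_{k_m},j_q(x_{k_m}-c_\delta)\rangle\Big]\le2\delta.$$
The first term is eventually nonnegative and the second is bounded. Using (H3), we conclude that
$$\lim_{\mathcal U}\|A_ix_{k_m}\|=0\ \text{ for every }i,\qquad\lim_{\mathcal U}\langle Gx_{k_m}-e_{k_m},j_q(x_{k_m}-c_\delta)\rangle\le2\delta.\tag{3.3}$$

Step 2. We show that $c_\delta$ is almost an asymptotic center of $\{x_{k_m}\}$.

Let $\psi(y)=\lim_{\mathcal U}\|x_{k_m}-y\|^q$. By Lemma 2.4 and (3.3), $\psi$ has a global minimizer $w\in\mathfrak F$. Since $\psi(w)=r(\mathbf k)\le\rho$, we have $w\in\mathfrak B$. Apply (3.2) from $k_m$ to $n_m$ at $w$, and from $l_m$ to $k_m$ at $c_\delta$. This gives
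$$\rho-\delta^2-M\delta\le\min_X\psi\le\psi(c_\delta)\le\rho+\delta^2+M\delta,\tag{3.4}$$
where $M$ does not depend on $\delta$.

Let $f^\delta$ be the weak $\mathcal U$-limit of $j_q(x_{k_m}-c_\delta)$. By Lemma 2.1,
$$\psi(c_\delta+z)\le\psi(c_\delta)-q\langle z,f^\delta\rangle+C_q\|z\|^q,\qquad z\in X.$$
Lemma 2.2 and (3.4) now show that $\|f^\delta\|\to0$ as $\delta\to0$.

Step 3. We pass to a diagonal sequence.

Take $\delta=1/\nu$, $\nu\ge2$, and write $c_\nu$ for $c_\delta$. The functionals $j_q(x_k-c_\nu)$ span a separable closed subspace of $X^*$. This subspace is reflexive, so its bounded sets are weakly metrizable.

For each $\nu$, choose one of the corresponding indices $k_m\ge\nu$, and put $z_\nu=x_{k_m}$ and $f_\nu=j_q(z_\nu-c_\nu)$. We can require that $f_\nu$ be within $1/\nu$ of $f^{1/\nu}$ in the weak metric. We can also require that the three numbers
$$\langle c_\nu,f_\nu\rangle,\qquad\|z_\nu-c_\nu\|^q,\qquad\langle Gz_\nu-e_{k_m},f_\nu\rangle$$
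be within $1/\nu$ of their $\mathcal U$-limits in $m$. This is possible because each requirement holds on a member of $\mathcal U$. Then
$$f_\nu\rightharpoonup0,\quad\langle c_\nu,f_\nu\rangle\to0,\quad\|z_\nu-c_\nu\|^q\to\rho,\quad\limsup_\nu\langle Gz_\nu,f_\nu\rangle\le0.\tag{3.5}$$
For the last relation we used that a weakly null sequence of functionals tends to zero uniformly on the relatively compact set $\{e_n\}$.

Step 4. We replace the points $c_\nu$ by a single point.

Let $c$ minimize $y\mapsto\lim_{\mathcal U}\|z_\nu-y\|^q$ over $C$. The minimum is at most $\rho$, by the definition of $\rho$. Passing to a subsequence, we may assume that $\lim_\nu\|z_\nu-c\|^q\le\rho$. By Lemma 2.1, the numbers
$$\theta_\nu=\|z_\nu-c\|^q-\|z_\nu-c_\nu\|^q-q\langle c_\nu-c,f_\nu\rangle$$
are nonnegative. By (3.5), their upper limit is at most zero. Hence $\theta_\nu\to0$ and $\|z_\nu-c\|^q\to\rho$.

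Now (2.1) gives $\|j_q(z_\nu-c)-f_\nu\|\to0$. Together with (3.5), this verifies both premises of $(S_+)$. Thus $z_\nu\to c$, and $\rho=0$. □

Define $\bar x(t)=x_n$ and $\bar e(t)=e_n$ for $\tau_n\le t<\tau_{n+1}$. Let $\omega(x)$ be the set of norm cluster points of $\{x_n\}$.

**Lemma 3.3** *Let $\{x_n\}$ be admissible for a relatively compact sequence $\{e_n\}$. Then $x_{n+1}-x_n\to0$. Suppose also that $t_m\to\infty$ and that $\bar e(t_m+\cdot)$ converges locally uniformly to a continuous function $e$. Then a subsequence of $\bar x(t_m+\cdot)$ converges locally uniformly to a Lipschitzian $u:\mathbb R\to\omega(x)$ such that, almost everywhere,*
$$\langle u'+Gu-e,j_q(w-u)\rangle\ge0\quad\text{for all }w\in\mathfrak F.\tag{3.6}$$

*Proof* By Lemma 3.2, $\omega(x)$ is a compact subset of $\mathfrak F$ and $d_l=\operatorname{dist}(x_l,\omega(x))\to0$. In (3.2), take for $w$ a point of $\omega(x)$ nearest to $x_l$. We obtain
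$$\|x_n-x_l\|\le2d_l+\big(M(\tau_n-\tau_l)\big)^{1/q}.$$
This proves the first assertion. It also shows that the shifts are asymptotically equicontinuous. By the Arzelà–Ascoli argument, a subsequence converges locally uniformly to a continuous $u:\mathbb R\to\omega(x)$.

Summing (3.1) and passing to the limit gives, for $s<t$ and $w\in\mathfrak F$,
$$\|u(t)-w\|^q-\|u(s)-w\|^q\le-q\int_s^t\langle Gu-e,j_q(u-w)\rangle\,d\tau.\tag{3.7}$$
With $w=u(s)$, the number $H=\max_{[s,t]}\|u-u(s)\|$ satisfies $H^q\le M'(t-s)H^{q-1}$ for a fixed $M'$. Hence $u$ is Lipschitzian. Since $X$ is reflexive, $u$ is differentiable almost everywhere. Differentiating (3.7) at any point of differentiability gives (3.6). □

**Lemma 3.4** *If $e_n\to0$ and $\{x_n\}$ is admissible, then $\omega(x)$ is connected and internally chain transitive.*

*Proof* Connectedness follows from relative compactness and $x_{n+1}-x_n\to0$. By Lemma 3.3, every point of $\omega(x)$ lies on a trajectory $\mathbb R\to\omega(x)$. Thus $\Phi_t\omega(x)=\omega(x)$.

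Fix $\varepsilon,T>0$. There is $\theta\in(0,\varepsilon/2)$ such that, for all large $t$ and all $a\in\omega(x)$,
$$\|\bar x(t)-a\|<\theta\quad\Longrightarrow\quad\sup_{0\le s\le2T}\|\bar x(t+s)-\Phi_sa\|<\varepsilon/2.$$
Otherwise Lemma 3.3 and (2.3) would give two different trajectories with the same initial point.

Given $a,b\in\omega(x)$, choose a large $s_0$ and $s_*\ge s_0+T$ with $\|\bar x(s_0)-a\|<\theta$ and $\|\bar x(s_*)-b\|<\theta$. Divide $[s_0,s_*]$ into intervals with lengths in $[T,2T]$. At each interior division point $s_i$, choose a point of $\omega(x)$ within $\theta$ of $\bar x(s_i)$. Together with $a$ and $b$, these points form an $(\varepsilon,T)$-chain. □

**Theorem 3.1** *Let $X$ be $q$-uniformly smooth, and assume* (H1)–(H3).

(a) *If $e_n\to0$, then the sequence* (1.3) *is relatively compact in norm, and its cluster set is a connected, internally chain transitive subset of $\mathfrak F$. If the sequence converges, its limit solves* (1.2).

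(b) *Conversely, for every internally chain transitive $\Omega\subset\mathfrak F$ and every $x_1\in C$, there are errors $e_n\to0$ for which the cluster set of* (1.3) *is $\Omega$.*

*In particular,* (1.3) *converges strongly for all $x_1\in C$ and all $e_n\to0$ if and only if every internally chain transitive set is a singleton.*

*Proof* Part (a) follows from Lemmas 3.1, 3.2 and 3.4, since an invariant singleton is an equilibrium.

For (b), choose $a_m\in\Omega$ with cluster set $\Omega$, and join $a_m$ to $a_{m+1}$ by a $(1/m,1)$-chain. Concatenating the corresponding pieces of trajectories gives a curve $v:[0,\infty)\to\Omega$ with cluster set $\Omega$. Its jumps tend to zero and are at least one unit of time apart.

For every sequence $t_m\to\infty$, a subsequence of $v(t_m+\cdot)$ converges locally uniformly to a trajectory $v_\infty:\mathbb R\to\Omega$. To see this, arrange by compactness that $v(t_m-k)$ converges for each $k\in\mathbb N$, and apply (2.3).

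Put $K=L+1$, and run (1.3) with the recursively defined errors
$$e_n=K(v(\tau_n)-x_n).$$
The same sequence is generated by (1.3) with $\phi$ replaced by $\phi-(K/\gamma)I$ and with the relatively compact errors $Kv(\tau_n)$. The new operator $G+KI$ is strongly accretive, so it satisfies (H2). Lemmas 3.1–3.3 therefore apply to these new data.

Given $t_m\to\infty$, pass to a subsequence along which $v(t_m+\cdot)\to v_\infty$ and $\bar x(t_m+\cdot)\to u$. By (3.6),
$$\langle u'+Gu+K(u-v_\infty),j_q(w-u)\rangle\ge0,\qquad w\in\mathfrak F.$$
Take $w=v_\infty(t)$ here, and $w=u(t)$ in (1.4) for $v_\infty$. Adding the two inequalities gives
$$\frac d{dt}\|u-v_\infty\|^q\le-q\|u-v_\infty\|^q.$$
Both curves are bounded on $\mathbb R$, so $u=v_\infty$. As $\{t_m\}$ was arbitrary, $\bar x(t)-v(t)\to0$. Hence $e_n\to0$ and $\omega(x)=\Omega$. □

**Theorem 3.2** *Under the assumptions of Theorem* 3.1, *the following are equivalent for $p\in\mathfrak F$:*

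(i) *the sequence* (1.3) *converges strongly to $p$ for every $x_1\in C$ and all $e_n\to0$;*

(ii) *$p$ is globally asymptotically stable for* (1.4).

*In that case $p$ is the unique solution of* (1.2).

*Proof* Assume (ii). Given $\varepsilon>0$, choose a relatively open neighborhood $V$ of $p$ in $\mathfrak F$ whose trajectories stay within $\varepsilon$ of $p$. The open sets $\Phi_t^{-1}(V)$, $t\ge0$, cover the compact set $\omega(x)$. Hence $\omega(x)=\Phi_t\omega(x)$ lies within $\varepsilon$ of $p$ for large $t$. This proves (i). By Theorem 3.1(a), $p$ solves (1.2), and (ii) excludes any other equilibrium.

Assume (i). By Theorem 3.1, $p$ solves (1.2), and $\{p\}$ is the only internally chain transitive set.

Let $u:[0,\infty)\to\mathfrak F$ be any bounded Lipschitzian curve such that, almost everywhere,
$$\frac d{dt}\|u-w\|^q\le-q\langle Gu,j_q(u-w)\rangle+o(1)\qquad(t\to\infty),\tag{3.8}$$
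uniformly for $w$ in bounded subsets of $\mathfrak F$. Integration over $[\tau_n,\tau_{n+1}]$ shows that $\{u(\tau_n)\}$ is admissible, with $e_n=0$ and $D_n=0$. Lemmas 3.2 and 3.4 then give $u(t)\to p$. In particular, every trajectory converges to $p$.

Suppose that $p$ is not stable. Then there are $\varepsilon>0$ and $a_m\to p$ whose trajectories leave the ball of radius $\varepsilon$ about $p$. Follow the trajectory of $a_m$ until, after leaving this ball, it reaches a point $b_m$ with $\|b_m-p\|<1/m$. Then pass to $a_{m+1}$ in unit time along the arc
$$s\mapsto P((1-s)b_m+sa_{m+1}),\qquad0\le s\le1.$$
By Lemma 2.5, the resulting curve $u$ is bounded and Lipschitzian.

On the connecting arcs the speed tends to zero and the curve tends to $p$. Since $-\langle Gp,j_q(p-w)\rangle\ge0$ for $w\in\mathfrak F$, inequality (3.8) holds on these arcs. On the other pieces it follows from (1.4). Hence $u(t)\to p$, contrary to the construction. □

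We now give three situations in which convergence can be read off from the data. In each corollary we assume (H1)–(H3), and $\{x_n\}$ is generated by (1.3) with $e_n\to0$. The original scheme, with $e_n=0$, is included.

**Corollary 3.1** *If $\langle Gx-Gy,j_q(x-y)\rangle>0$ for all distinct $x,y\in\mathfrak F$, then* (1.2) *has a unique solution, and $\{x_n\}$ converges strongly to it.*

*Proof* Suppose that distinct points $a,b$ realize the diameter of $\omega(x)$. Take trajectories $u,v:\mathbb R\to\omega(x)$ with $u(0)=a$ and $v(0)=b$. By (2.2), $\|u(t)-v(t)\|>\|a-b\|$ for negative $t$ close to zero, which is impossible. Thus $\{x_n\}$ converges, and its limit solves (1.2). Adding the inequalities for two solutions proves uniqueness. □

**Corollary 3.2** *Let $X$ be a Hilbert space, $q=2$, and $G=\nabla f$ on $C$, where $f$ is continuously differentiable near $C$ and need not be convex. Let $Z$ be the solution set of* (1.2).

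(i) *Some subsequence of $\{x_n\}$ converges strongly to a point of $Z$.*

(ii) *If $f(Z)$ has empty interior, then $\operatorname{dist}(x_n,Z)\to0$ and $\{f(x_n)\}$ converges.*

(iii) *If $Z$ is at most countable, then $\{x_n\}$ converges strongly to a point of $Z$.*

*Proof* By (2.2), $\frac d{dt}f(u)=-\|u'\|^2$ along trajectories. A minimizer of $f$ on $\omega(x)$ is therefore an equilibrium, which proves (i).

For (ii) we use the argument of [14, Proposition 6.4]. Suppose that $f$ is not constant on $\omega(x)$. Choose $c\notin f(Z)$ strictly between its minimum and maximum there, and put $E=\{a\in\omega(x):f(a)\le c\}$. Then $f(\Phi_1a)<c$ for $a\in E$. By compactness, there is $\theta>0$ such that $f(\Phi_ta)\le c-\theta$ for all $a\in E$ and $t\ge1$.

For small $\varepsilon$, no $(\varepsilon,1)$-chain in $\omega(x)$ can leave $E$. This contradicts Theorem 3.1. Hence $f$ is constant on $\omega(x)$, and $\omega(x)\subset Z$.

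Finally, (iii) follows from (ii), because a nonempty countable connected metric space is a singleton. □

For example, let $D\subset\mathbb R^d$ be a bounded domain, let $X=H_0^1(D)$, and let
$$f(x)=\tfrac12\int_D|\nabla x|^2-\int_DW(x),$$
where $W'$ is bounded and Lipschitzian. Then $I-\nabla f$ is compact, bounded and Lipschitzian. By Lemma 2.6, (H2) holds with no smallness condition on $W$.

**Corollary 3.3** *Let $X=L^r$, $1<r<\infty$, $q=\min\{r,2\}$ and $F=\eta I$ with $\eta>0$. Suppose that $\mathfrak F$ is a sublattice with a least and a greatest element, and that $\phi$ is order-preserving on $\mathfrak F$. Then* (1.2) *has a solution. If the solution is unique, $\{x_n\}$ converges strongly to it.*

*Proof* For trajectories $u,v$, put $z=(u-v)^+$. Test their inequalities with $u\wedge v=u-z$ and $u\vee v=v+z$, respectively. Since $j_qz\ge0$ and $\phi(u)\le\phi(v+z)$,
$$\frac d{dt}\|z\|^q\le q\langle Gv-Gu,j_qz\rangle\le q\gamma\langle\phi(v+z)-\phi(v),j_qz\rangle\le M\|z\|^q.$$
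Thus $\Phi_t$ preserves order.

Let $a$ and $b$ be the least and greatest elements of $\mathfrak F$. Then $\Phi_ta$ increases and $\Phi_tb$ decreases. By dominated convergence both converge in norm, and their limits are equilibria. The set $\omega(x)=\Phi_t\omega(x)$ lies between these limits, which proves the assertion. □

**Remark 3.1** The following examples indicate the limits of the results. In each, $e_n=0$.

(i) Class $(S_+)$ cannot simply be omitted. With $F=\phi=0$, $T_i=T$ and $h_n=1/2$, the scheme is $x_{n+1}=(x_n+Tx_n)/2$. For a suitable nonexpansive $T$ on a bounded closed convex subset of $\ell^2$, it converges weakly but not strongly [19].

(ii) The case $\sigma_n=0$ must be excluded. Take $X=C=\mathbb R$, $q=2$, $C_2=1$, $T_i=-3I$, $\lambda=1/4$, $\alpha=\beta_n=1/2$, $F=I$ and $\gamma\phi=-I$. Then $G=2I$, but $x_{n+1}=-x_n$.

(iii) Uniqueness of the solution cannot replace stability. Take $X=C=\mathbb R^2\cong\mathbb C$, $T_i=I$, $\phi=0$ and $Fz=(\mathrm i+\min\{|z|,2\}-1)z$. The only solution is $0$. Nonzero iterates remain nonzero, and $|x_{n+1}|>|x_n|$ when $0<|x_n|<1$. By Theorem 3.1(a), the sequence diverges whenever $x_1\ne0$.

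**Remark 3.2** Our results relate to Theorem 3.1 of [5] as follows.

(i) A Meir–Keeler contraction is nonexpansive, so the assumptions of [5] make $G$ strongly accretive on $C$. This is a special case of Corollary 3.1. Theorems 3.1 and 3.2 and Corollaries 3.2 and 3.3 require no accretivity of $G$, and Corollary 3.2 allows several solutions.

(ii) We do not use weak continuity of $j_q$, linearity of $F$, sunniness of $Q$, bounded variation of the parameters, or convergence of $\beta_n$, $\gamma_n$ and $\mu_i^{(n)}$.

(iii) The parameter conditions of [5] need two corrections. The exponent in $(q\lambda/C_q)^{1/q}$ should be $1/(q-1)$. Also, the weights must be prevented from ignoring a mapping, for instance by requiring positive limits. With these corrections they imply (H3), except at the endpoint $1-\alpha=(q\lambda/C_q)^{1/(q-1)}$. We do not cover that endpoint, and Remark 3.1(ii) shows that our conclusions fail there.

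(iv) The necessity statements concern convergence under all errors $e_n\to0$. For the error-free scheme, we claim only that the criteria are sufficient.
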